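\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}

\title{A Reflection Proof for Local Orthogonal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local orthogonal decomposition quantizes one component of each residual more finely than the others. The main theorem of Wu, Guo, Kumar and Simcha says that, for random partition centers and under an eigenvalue condition, the best component is with high probability the one along the center. We give a short proof from two symmetries of the sphere. It applies to a uniform query conditioned on the selected center, and there it gives more than was claimed: optimality holds with probability one and needs no eigenvalue condition. The original statement does not fix the query distribution or the conditioning precisely. We show that it is false if general queries are allowed or if the whole codebook is held fixed. For those settings we prove a bound on the angle to the optimal direction instead.
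\end{abstract}

\section{Introduction}

In maximum inner product search (MIPS), we are given a query $q\in\bR^d$ and look for the database vector $x$ with the largest score $q\cdot x$. An inverted file \cite{PQ} groups the database around $m$ centers, stores a quantized residual $x-c$ for each vector, and scans the groups whose centers score highest.

Local orthogonal decomposition (LOD) \cite{LOD} chooses a unit vector $v$ in each group and stores the component of the residual along $v$ almost exactly. If the remaining error is isotropic, the best $v$ maximizes the mean of $(q\cdot v)^2$ over the queries that select the group. This note concerns the claim that the direction of the center is such a maximizer.

\subsection{Background}

We use the following notation, with $d\ge2$.
\begin{itemize}
\item \textbf{Centers}: The codebook $C$ consists of $c_j=h_ju_j$ for $j\in[m]$. The norms $h_1\ge\dots\ge h_m>0$ are fixed, and the $u_j$ are independent uniform unit vectors.

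\item \textbf{Query}: The query $q$ is a unit vector independent of $C$. It selects the almost surely unique index $J$ that maximizes $q\cdot c_j$. We write $c=c_J$, $u=u_J$ and $H=I-uu^T$.

\item \textbf{Optimal Direction}: Let $M$ be the conditional expectation of $qq^T$ given the selection. A unit vector $v$ is \emph{optimal} if it maximizes $v^TMv$. Let $\gamma$ be the largest eigenvalue of $S=HMH$ divided by its smallest non-zero eigenvalue.

\item \textbf{Thresholds}: With $x_+=\max(x,0)$ and a positive constant $\eta_1$, put
\[
L_1(k,\delta)=\sqrt{\Big(1-\Big(\frac{\eta_1\sqrt d\,\log(1/\delta)}{k}\Big)^{\frac2{d+1}}\Big)_+},
\qquad
L_2=\max_{k\in[m]}\frac{h_k}{h_1}L_1(k,\delta).
\]
\end{itemize}
The main theorem of \cite{LOD}, Theorem 3 there, asserts that $u$ is optimal with probability at least $1-\delta$ provided that
\begin{equation}\label{eq:cond}
\gamma<(d-2)L_2^2 .
\end{equation}
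It also gives a logarithmic form of this condition.

\subsection{Interpretation of the Statement}

Two things must be specified before $M$ is defined.

The first is the distribution of $q$. Wu et al.\ hold the query fixed and rotate the centers at random. In the coordinates of the codebook, a uniform rotation makes the query \emph{uniform} on the sphere.

The second is the conditioning, which they write as $\E_q(\cdot\,|\,c)$. Under \emph{center conditioning}, $M=\E(qq^T\mid J,c)$ and the competing centers are averaged out. Under \emph{codebook conditioning}, $M=\E(qq^T\mid J,C)$.

We prove the theorem for a uniform query and center conditioning. In that model $\gamma=1$, so the presence of $\gamma$ suggests that a wider scope was intended. However, exact optimality fails under the other readings. The argument in \cite{LOD} uses the inequality $(\alpha A+\beta B)^2\le A^2$ for $A>B\ge0$ and $\alpha^2+\beta^2=1$, whereas the maximum of the left side is $A^2+B^2$.

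\subsection{Contributions}

This note does the following:
\begin{itemize}
\item Proves that $u$ is optimal in the model above, for all $d$, $m$ and norms, by a one-line reflection inequality (Theorem~\ref{thm:main}).
\item Gives counterexamples to the other readings (Theorem~\ref{thm:counter}).
\item Shows that in every reading a bound on the angle survives (Theorem~\ref{thm:angle}).
\end{itemize}
The simplified proof is Section~\ref{sec:mainproof}. It depends on no other result, here or in \cite{LOD}.

\section{Related Work}

The route taken in \cite{LOD} has three stages. It bounds the largest cosine between the query and a center, using spherical cap integrals and Stirling's formula. It extends this bound to unequal norms. It then compares the bound with the spectrum of $S$ through a trace estimate. Our proof of Theorem~\ref{thm:main} needs none of these stages. We are not aware of a later proof or correction.

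\textbf{Score-Aware Quantization}. The closest earlier result is due to Guo et al.\ \cite[Theorems 3.2 and 3.3]{ScaNN}. They weight a uniform query by a function of its score that vanishes on negative scores and is non-decreasing on the others. They write the costs of parallel and orthogonal error as trigonometric integrals and show that the first is at least the second. Our inequality \eqref{eq:swap} is the same comparison. We prove it directly, by the symmetrization familiar from Chebyshev's sum inequality \cite{HLP}. The further observation needed for LOD is that winning against random centers produces a weight whose even part is monotone.

\textbf{Means of Voronoi Cells}. Balanov, Bendory and Huleihel \cite{BBH} and Balanov and Bendory \cite{BB} study the mean of the isotropic noise assigned to a template. For a fixed set of templates this mean need not point along the template, but it aligns with it in suitable limits. Theorems~\ref{thm:counter} and~\ref{thm:angle} show similar behavior for the leading eigenvector of the second moment.

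\section{Analysis}

\subsection{Optimal Projection Direction}

Selection reweights a uniform query by the probability that $c$ beats its competitors. The objective cannot distinguish $q$ from $-q$, so only the even part of this weight matters, and that part grows with $|q\cdot u|$. A reflection then compares $u$ with any other direction.

\begin{theorem}\label{thm:main}
Let $q$ be uniform and use center conditioning. For all $d\ge2$, $m\ge1$ and positive norms $h_j$, the center direction $u$ is optimal with probability one. If $m\ge3$, the only optimal directions are $\pm u$.
\end{theorem}

Two remarks:
\begin{itemize}
\item There is no hypothesis on $\gamma$. Both forms of the theorem in \cite{LOD} therefore follow in this model, for every $\delta$ and every choice of their constants.
\item Uniqueness requires $m\ge3$. For $m\le2$ the even part of the weight is constant, and all directions are optimal.
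\end{itemize}

\subsection{Limits of Exact Optimality}

Neither assumption of Theorem~\ref{thm:main} can be replaced by condition \eqref{eq:cond}. Let $G(t)=\Pr\{\xi\ge t\}$, where $\xi$ is one coordinate of a uniform unit vector in $\bR^d$.

\begin{theorem}\label{thm:counter}
Fix $d\ge4$ and $\eta_1>0$. In each setting below, for all large $m$, the probability that \eqref{eq:cond} holds and $u$ is not optimal exceeds $\delta$.
\begin{itemize}
\item[(a)] Center conditioning is used, all $h_j=1$, and $0<\delta<1$. The query has density $1+\varepsilon\,q\cdot e$ relative to the uniform distribution, where $e$ is a unit vector and $0<\varepsilon<1$.
\item[(b)] Codebook conditioning is used and the query is uniform. The norms are $h_1=1$ and $h_2=\dots=h_m=\rho$, where $(d-2)^{-1/2}<\rho<1$, and $0<\delta<G(\rho)$.
\end{itemize}
\end{theorem}

The obstruction in both cases is the cross moment $b=HMu$. An optimal direction is an eigenvector of $M$, so $u$ can be optimal only if $b=0$. Condition \eqref{eq:cond} does not force this.

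\subsection{Approximation for General Queries}

In this subsection $q$ has any distribution on the sphere, and either conditioning may be used. We assume $d\ge3$ and $0<\delta\le1/2$, and we take $\eta_1\ge4\sqrt{2\pi}$. The statements in \cite{LOD} leave this constant unspecified.

\begin{lemma}\label{lem:align}
With probability at least $1-\delta$, we have $u^TMu\ge L_2^2$.
\end{lemma}

The threshold, the cap estimate and the use of the $k$ longest centers follow \cite{LOD}. The bound there concerns the cosine of a single query, and we add the passage to a conditional moment.

\begin{theorem}\label{thm:angle}
Suppose $L_2>0$, and let $r$ be the rank of $S$. With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(a)] Every optimal direction $v$ satisfies
\[
\sin^2\angle(u,v)\le\min\Big(1,\frac{\gamma}{r}\Big)\,\frac{1-L_2^2}{L_2^2}.
\]
\item[(b)] If $r=d-1$ and \eqref{eq:cond} holds, then $u$ is optimal if and only if $b=0$. In that case the only optimal directions are $\pm u$.
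\end{itemize}
\end{theorem}

Part (b) is the original statement with the necessary hypothesis $b=0$ added. The rank assumption is also used in the original argument. Part (a) gives the asymptotic conclusion drawn in \cite{LOD}: for equal norms and fixed $d$, we have $L_2\to1$ as $m\to\infty$, so the optimal direction approaches $\pm u$ in probability.

\section{Conclusion}

For a uniform query conditioned on its selected center, optimality of the center direction follows from a sign change and a reflection, and needs no estimates. For general queries or a fixed codebook the exact statement is false, and a bound on the angle takes its place.

\section{Appendix}

We write $\E_0$ for the average over a uniform unit vector $q$, with everything else fixed.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

Fix an index $i$ and its center $c_i=h_iu$. Given $q$, the competing scores $q\cdot c_j$ are independent, and their distributions are continuous, symmetric and do not depend on $q$. So when $q\cdot u=t$, the center $c_i$ wins with probability
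\begin{equation}\label{eq:weight}
w(t)=\prod_{j\ne i}\big(\tfrac12+g_j(t)\big),
\qquad g_j(t)=\Pr\{q\cdot c_j<h_it\}-\tfrac12 .
\end{equation}
Each $g_j$ is continuous, odd, non-decreasing, and positive for $t>0$.

Expand the product. The even part $W(t)=\frac12(w(t)+w(-t))$ consists of the terms with an even number of factors $g_j$. Each such term is a non-decreasing function of $|t|$, and hence so is $W$.

By Bayes' rule, the density of $q$ given that $c_i$ wins is $w(q\cdot u)/Z$, where $Z=\E_0\,w(q\cdot u)>0$. For a unit vector $v$, put $X=q\cdot u$ and $Y=q\cdot v$. The symmetry $q\mapsto-q$ gives
\[
Z\,(u^TMu-v^TMv)=\E_0\big[(X^2-Y^2)\,W(X)\big].
\]
The reflection that exchanges $u$ and $v$ preserves the uniform distribution and exchanges $X$ and $Y$. Averaging the right side with its reflected copy gives
\begin{equation}\label{eq:swap}
Z\,(u^TMu-v^TMv)=\tfrac12\,\E_0\big[(X^2-Y^2)\,(W(X)-W(Y))\big]\ge0,
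\end{equation}
because the two factors never have opposite signs. Thus $u$ is optimal.

If $m\ge3$, then $W$ has a term with two factors $g_j$, so $W(t)>W(0)$ for $t\ne0$. For $v\ne\pm u$ there is a unit $q$ with $Y=0$ and $X\ne0$. The integrand in \eqref{eq:swap} is continuous and is positive at this point, so the inequality is strict. \qed

\subsection{Proof of Theorem \ref{thm:counter}}

\textbf{Part (a)}. Write $q=tu+o$ with $o=Hq$. With $w$ as in \eqref{eq:weight}, the conditional density of $q$ is proportional to
\[
w(t)\,(1+\varepsilon t\,u\cdot e+\varepsilon\,o\cdot e).
\]
Under $\E_0$ and given $t$, the odd moments of $o$ vanish and its second moment is $(1-t^2)H/(d-1)$. Up to positive factors, therefore,
\[
S\propto\E_0\big[w(t)(1+\varepsilon t\,u\cdot e)(1-t^2)\big]\,H,
\qquad
b\propto\E_0\big[t\,w(t)(1-t^2)\big]\,He .
\]
The first formula gives $\gamma=1$. Since $L_2\to1$ and $d\ge4$, condition \eqref{eq:cond} holds for large $m$. For $m\ge2$ we have $w(t)>w(-t)$ whenever $t>0$, so the second expectation is positive. Almost surely $He\ne0$, so $b\ne0$ and $u$ is not optimal.

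\medskip\noindent
\textbf{Part (b)}. Here $u$, $S$, $\gamma$ and $b$ refer to the cell of $c_1$, which is the cone
\[
V=\{x\in\bR^d: x\cdot c_1\ge x\cdot c_j\text{ for all }j\ge2\}.
\]
It contains the cap $K=\{q:\|q\|=1,\ q\cdot u\ge\rho\}$, so it is selected with probability at least $G(\rho)$.

An infinite sequence of independent uniform directions is almost surely dense. Hence $\max_{2\le j\le m}q\cdot u_j\to1$ uniformly on the sphere, and the unit vectors of $V$ lie in caps that shrink to $K$. It follows that $S$ converges to a positive multiple of $H$, and $\gamma\to1$. Also $L_2\ge\rho L_1(m,\delta)\to\rho$, and $(d-2)\rho^2>1$. So with probability tending to one, \eqref{eq:cond} holds and
\begin{equation}\label{eq:half}
x\cdot u>0\quad\text{for all }x\in V\setminus\{0\}.
\end{equation}
It remains to show that \eqref{eq:half} and $b=0$ occur together with probability zero.

Fix $j\ge2$ and write $u_j=u\cos\theta+z\sin\theta$, with $z$ a unit vector orthogonal to $u$ and $0<\theta<\pi$. Condition on $u$, $z$ and the remaining centers. The $j$th constraint reads
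\[
x\cdot z\le s\,(x\cdot u),\qquad s=\frac{1-\rho\cos\theta}{\rho\sin\theta}>0 .
\]
Each value of $s$ comes from at most two angles, so the distribution of $s$ has no atoms. Write $V(s)$ for the cell. Then $b\cdot z$ is a positive multiple of
\[
\Phi(s)=\E_0\big[(q\cdot u)(q\cdot z)\,\mathbf 1\{q\in V(s)\}\big].
\]
Call $s$ \emph{active} if $V(s)$ satisfies \eqref{eq:half} and contains a point $x_0\ne0$ at which the $j$th constraint, and no other, is tight.

Let $s<s'$ both be active. By \eqref{eq:half}, we have $V(s)\subseteq V(s')$, and $q\cdot z>s\,(q\cdot u)>0$ on their difference. The difference has non-empty interior, because $x_0$ is a boundary point of the closed set $V(s)$ and an interior point of $V(s')$. Thus $\Phi(s)<\Phi(s')$, and at most one active value is a zero of $\Phi$. The probability that $s$ is active and $b=0$ is therefore zero.

Finally, the constraint hyperplanes are almost surely distinct, so exactly one constraint is tight on the relative interior of a facet of $V$. Under \eqref{eq:half}, some $j$ thus has an active value. A union bound over $j$ finishes the proof. \qed

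\subsection{Proof of Lemma \ref{lem:align}}

Put $p=(d+1)/2$. The coordinate $\xi$ has density proportional to $(1-x^2)^{(d-3)/2}$. For a standard Gaussian vector $g$, we have $\E\,\xi_+=\E(g_1)_+/\E\|g\|\ge(2\pi d)^{-1/2}$. Hence for $-1\le t\le1$,
\begin{equation}\label{eq:cap}
G(t)\ge\E\big[\xi\,\mathbf 1\{\xi\ge t_+\}\big]
=(1-t_+^2)^{\frac{d-1}2}\,\E\,\xi_+
\ge\frac{(1-t_+^2)^p}{\sqrt{2\pi d}} .
\end{equation}

Let $k$ attain the maximum defining $L_2$, and put $T=\max_{j\le k}q\cdot u_j$. If $T>0$, the winning score is at least $h_kT$. So in all cases $(q\cdot u)^2\ge(h_k/h_1)^2T_+^2$. Writing $\bar\E$ for the conditional expectation that defines $M$, it suffices to show that $\bar\E\,T_+^2\ge L_1(k,\delta)^2$ with probability at least $1-\delta$.

The variable $U=G(T)$ is the minimum of $k$ independent uniform variables on $[0,1]$. Thus $\Pr\{kU>x\}\le e^{-x}$ for $x\ge0$, and Jensen's inequality gives
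\[
\E\exp(k\,\bar\E U/2)\le\E\exp(kU/2)\le2 .
\]
By Markov's inequality, with probability at least $1-\delta$ we have $k\,\bar\E U\le2\log(2/\delta)\le4\log(1/\delta)$. On this event, Jensen's inequality and \eqref{eq:cap} give
\[
(1-\bar\E\,T_+^2)^p\le\bar\E\,(1-T_+^2)^p\le\sqrt{2\pi d}\;\bar\E U\le\frac{\eta_1\sqrt d\,\log(1/\delta)}{k}.
\]
Taking $p$th roots gives the required bound. \qed

\subsection{Proof of Theorem \ref{thm:angle}}

Almost surely $q\ne\pm u$, so $r\ge1$. Put $a=u^TMu$, so that $\operatorname{tr}S=1-a$. We work on the event $a\ge L_2^2$ from Lemma~\ref{lem:align}.

An optimal $v$ is an eigenvector of $M$ with eigenvalue $\lambda\ge a$. Since $M$ is positive semidefinite, $M\succeq\lambda vv^T$, and so $S\succeq a\,(Hv)(Hv)^T$. Therefore
\[
a\sin^2\angle(u,v)=a\|Hv\|^2\le\lambda_{\max}(S)\le\min(1,\gamma/r)\,(1-a),
\]
where the last step uses that each of the $r$ non-zero eigenvalues of $S$ is at least $\lambda_{\max}(S)/\gamma$. This proves (a).

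Under the hypotheses of (b), the bound in (a) is less than one, so no optimal $v$ is orthogonal to $u$. The leading eigenspace is therefore a line. We have $Mu=au+b$. If $b\ne0$, then $u$ is not an eigenvector and is not optimal. If $b=0$, then $\lambda\,u\cdot v=u^TMv=a\,u\cdot v$. Hence $\lambda=a$, and $u$ spans the leading eigenspace. \qed

\end{document}
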